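# The Canadian Traveler Problem with Dependencies on Disjoint Paths: PSPACE-Completeness and Tight Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP) an agent must reach a target at minimum expected cost, and it discovers blocked edges only when it stands next to them. On a graph made of $k$ disjoint paths the problem is easy if the edges are independent. Zarchy proved that it is NP-hard if their dependencies are given by a Bayesian network.

We strengthen this theorem in three ways. First, the problem is PSPACE-hard to approximate within $k^{1-\varepsilon}$ for every $\varepsilon>0$, even with unit weights. The exponent is optimal, since ratio $2k-1$ is achieved by ignoring the distribution. Second, the exact problem is PSPACE-complete even if each edge depends on at most one other edge and each path has at most eight edges. Third, the subclass in Zarchy's theorem, where dependencies stay inside a path, is PP-complete and has a fully polynomial randomized approximation scheme.

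# 1 Introduction

An agent in an uncertain environment often learns about one place by looking at another. Think of a courier who can reach a town by several separate roads after a storm. A flooded underpass on one road suggests that a ford on another is flooded too. It may therefore pay to drive some way down a useless road just to see its condition.

This situation is modeled by the *Canadian Traveler Problem with dependencies* (CTP-DEP) on a disjoint path graph. Without dependencies, an optimal policy sorts the paths by an index and tries them one by one [3]. Zarchy [18] showed that the problem is NP-hard when the edge statuses follow a Bayesian network. His proof applies to the subclass CTP-PATH-DEP, in which different paths are independent. It leaves open the exact complexity, the achievable approximation ratio, and whether a simple network makes the problem easy.

We address all three questions. Our main result, Theorem 3.1, is that approximating CTP-DEP on $k$ disjoint paths within $k^{1-\varepsilon}$ is PSPACE-hard. Theorem 3.6 shows that the exact problem is PSPACE-complete already when the network is a matching. Both theorems use dependencies between different paths. Theorem 3.10 explains why: CTP-PATH-DEP is PP-complete and can be approximated arbitrarily well.

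Section 2 gives definitions and reviews earlier work. Section 3 contains the three theorems and their proofs. Section 4 summarizes the results and lists open questions.

# 2 Background

## 2.1 CTP with Dependencies in Disjoint Path Graphs

An instance of CTP-DEP consists of an undirected graph $G=(V,E)$, nonnegative rational edge weights, a source $s$, a target $t$, and a Bayesian network with rational tables. The network has one binary variable for each edge, which says whether the edge is *open* or *blocked*. Throughout, $G$ is a union of $k$ paths from $s$ to $t$ that share only their endpoints, and some path is open with probability one.

The statuses are drawn once. The agent starts at $s$, sees the statuses of the edges at each vertex it visits, and pays the weight of an edge each time it crosses it. A *policy* chooses the next move from the history. We write $C^*$ for the minimum expected cost of reaching $t$. The decision problem asks whether $C^*\le\theta$ for a given $\theta$. A policy has *ratio* $\rho$ if its expected cost is at most $\rho C^*$. It is *efficient* if a randomized polynomial-time algorithm computes its moves from the instance and the history.

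A *trial* of a path follows it until the agent reaches $t$ or meets a blocked edge. In the latter case the agent returns to $s$. We consider two subclasses.

- In **CTP-PATH-DEP** [18], every arc of the network joins two edges of the same path.
- In **CTP-PAIR-DEP**, the arcs form a matching, and the head of each arc copies the status of its tail.

**Lemma 2.1.** The decision problem is in PSPACE, and there is an efficient policy of ratio $2k-1$.

*Proof.* We may assume that between first visits to vertices the agent follows a shortest open route through visited vertices. A history $h$ is then a sequence of at most $|V|$ first visits with their observations. Let $\Phi(h)$ be the probability of these observations times the optimal remaining cost. Then $\Phi=0$ at $t$, and otherwise
$$\Phi(h)=\min_v\Big(\Pr[h]\,d_h(v)+\sum_{h'}\Phi(h')\Big).$$
Here $d_h(v)$ is the cost of the route to the next new vertex $v$, and $h'$ ranges over the extensions of $h$ by the observations at $v$. Each $\Pr[h]$ is a sum over status vectors, and all numbers have a common denominator of polynomial length. So the recursion runs in polynomial space.

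For the second claim, try the paths in order of increasing weight. At most $k-1$ trials fail, and each costs at most twice the weight of the lightest open path. ∎

## 2.2 Interactive Proofs and Counting Classes

We use the following published results.

**Fact 2.2** (Shamir [14], with parallel repetition [9, Appendix C.1]). Every language in PSPACE has a public-coin interactive proof with a polynomial number $R$ of rounds, perfect completeness, and soundness error at most $2^{-n(R+1)}$ on inputs of length $n$.

**Fact 2.3.** Deciding the sign of an exponential sum of polynomial-time computable integers is in PP [5]. The class PP is closed under polynomial-time reductions that make a constant number of rounds of parallel queries [7].

We also use two standard complete problems. Truth of quantified 3CNF formulas is PSPACE-complete. Deciding whether a circuit accepts at most half of its inputs is PP-complete.

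## 2.3 Related Work

**General graphs.** Papadimitriou and Yannakakis [13] introduced CTP and proved the stochastic version #P-hard. Fried, Shimony, Benbassat and Wenner [8] proved it PSPACE-complete, by way of a reduction for directed graphs with dependencies. Their graphs lead the agent through a sequence of branching gadgets, which disjoint paths cannot provide.

**Disjoint path graphs.** The index policy for independent edges is due to Bnaya, Felner and Shimony [3]. Besides Zarchy's theorem, NP-hardness is known with remote sensing [8] and when the distribution is a list of scenarios [17]. Fried et al. point out that the known hardness proof for Bayesian networks uses a network of essentially unrestricted topology. Randomized online strategies achieve ratio $k$ without knowing the distribution [2, 15]. We know of no earlier PSPACE-hardness result for these graphs.

**Ideas used here.** Dead-end paths as sensors come from [18], as does the switch edge in Theorem 3.10. Section 3.1 uses the Fiat–Shamir transformation [6], round-by-round soundness [4], and secret sharing along monotone rules [1]. It hashes long inputs by adding entries of small random tables, in the spirit of [16, 11]. Section 3.2 starts from stochastic satisfiability [12]. Luring the agent with possible exits, and rewarding information through rarely blocked edges, both appear in [8]. For approximation algorithms in a related model of correlated roads, see [10].

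# 3 Theoretical Analysis

## 3.1 Approximating CTP-DEP

**Theorem 3.1.** Fix $0<\varepsilon<1$. Given an integer $\theta$ and an instance of CTP-DEP with $k$ disjoint paths, it is PSPACE-hard to distinguish $C^*\le\theta$ from $C^*>k^{1-\varepsilon}\theta$. This holds with all weights equal to 1 and a network of in-degree at most two. An efficient policy of ratio $k^{1-\varepsilon}$ on these instances would imply PSPACE = BPP.

By Lemma 2.1 the exponent is optimal for policies. It is also optimal for the value unless PSPACE = BPP. Indeed, with unit weights the expected weight of the lightest open path can be estimated by sampling, and it is within a factor $2k-1$ of $C^*$.

**Proof outline.** One of many long paths is open, and its index is hidden in a table that the agent reads by visiting short dead ends. To recover the index cheaply, the agent has to play the prover in an interactive proof.

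The agent can restart the conversation, and it can try to combine parts of different conversations. We therefore give each conversation a random tag. A table indexed by whole tags would be too large, so we index it by a short part of the tag, called the core. Cores do collide. However, few conversations share a core, and one further coordinate tells them all apart. The agent must prove consistency with respect to every coordinate, so it cannot exploit a collision.

**Proof.** Fix a language $\mathcal L$ in PSPACE, an input $z$ of sufficiently large length $n$, and an integer constant $r\ge 29/\varepsilon$. Put $m=4r^3$. Asymptotic notation refers to $n\to\infty$.

### The protocol

In the protocol of Fact 2.2, let the prover send its messages one bit at a time, as $b_1,\dots,b_T$. The verifier answers each bit $b_i$ with a uniform string $y_i\in\{0,1\}^\ell$. The $R$ answers that follow the end of a message are the real challenges, and the others are ignored. A polynomial-size circuit of fan-in two decides whether the transcript is accepted.

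**Lemma 3.2.** If $z\notin\mathcal L$, there is a set of partial transcripts, called *doomed*, with three properties. The empty transcript is doomed. No accepted transcript is doomed. If $\tau$ is doomed and $b$ is a bit, then $(\tau,b,y)$ is doomed with probability at least $1-2^{-n}$ over $y$.

*Proof.* Let $v(\tau)$ be the largest acceptance probability that a prover can achieve from $\tau$. If $\tau$ contains $j$ real challenges, call it doomed when $v(\tau)\le 2^{-n(R+1-j)}$. The first two properties are immediate. A prover's bit or an ignored answer cannot increase $v$. By Markov's inequality, a real challenge multiplies $v$ by more than $2^n$ with probability at most $2^{-n}$. ∎

### The program

We describe a program whose registers hold elements of $\mathbb Z_B$, for a power of two $B$ chosen below. It has registers $b_i$ and $u_i=(u_{i,1},\dots,u_{i,m})$ for $0\le i\le T$, registers $y_i=(y_{i,1},\dots,y_{i,\ell})$ for $1\le i\le T$, and one register for each gate of the circuit. All start at zero.

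At each moment a set of $r+1$ registers is designated as the *core*. Initially it is $\{b_0,u_{0,1},\dots,u_{0,r}\}$. The program uses independent uniformly random tables
$$H_i:\mathbb Z_B^{r+1}\times[m]\times\mathbb Z_B\to\mathbb Z_B^{m+\ell}.$$
For $i=1,\dots,T$ it performs the following steps.

1. *One move step.* Set $b_i$ to a freely chosen bit. Replace $b_{i-1}$ by $b_i$ in the core.
2. *Hash steps $j=1,\dots,m$.* Add $H_i(b_i,u_{i-1,1},\dots,u_{i-1,r};\,j,\,u_{i-1,j})$ to the vector $(u_i,y_i)$.
3. *Shift steps $h=1,\dots,r$.* Replace $u_{i-1,h}$ by $u_{i,h}$ in the core. No value changes.

Finally it evaluates the circuit, one gate per step, reading the $y$ registers modulo 2.

Let $M$ be the number of registers and $\Lambda$ the number of steps. Both are polynomial in $n$ and do not depend on $B$. Let $B$ be the least power of two that is at least $\max\{n,\,3(\Lambda+1)M^3+2\}$, and put
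$$Q=B^{r-1},\qquad N=B^{r+7}.$$

*Level* $\lambda$ is the moment after $\lambda$ steps. Its core is denoted by $K_\lambda$, and its *depth* is the number of move steps made so far. A *node* of depth $i$ is a sequence $\nu=(b_1,\dots,b_i)$ of choices. Given the tables, it determines the register contents $X_\lambda(\nu)$ at every level of depth $i$. It also determines a partial transcript and a *tag*, which is the final value of $u_i$.

For $\lambda<\Lambda$ and registers $p,p'$, possibly equal, define the set $S_\lambda(p,p')$ as follows. It contains $K_\lambda\cup K_{\lambda+1}\cup\{p,p'\}$. If the next step is a hash step, it also contains the register $u_{i-1,j}$ read by that step. If the next step evaluates a gate, it also contains the inputs of the gate.

This set has at most five registers outside $K_\lambda$. Its values at level $\lambda$ determine the values of $K_{\lambda+1}\cup\{p,p'\}$ at level $\lambda+1$, given the chosen bit in a move step, or given the one table entry they address in a hash step.

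### Facts and rules

**Definition 3.3.** A *derivation system* has a set of *facts*, including *start* and *goal*, and a set of *rules*. A rule has a nonempty set of facts as premises and one fact as its conclusion. An *explorer* repeatedly *opens* an available fact, and is then shown all rules that have this fact as a premise. A fact is *available* if it is start, or if it is the conclusion of a rule whose premises have all been opened.

Besides start and goal, our system has three disjoint kinds of facts.

- $\mathrm{Pair}(\lambda,p,p',a)$, where $a$ assigns values to $K_\lambda\cup\{p,p'\}$.
- $\mathrm{Join}(\lambda,p,p',a)$, where $\lambda<\Lambda$ and $a$ assigns values to $S_\lambda(p,p')$.
- $\mathrm{Pivot}(\lambda,p,p',a,q)$, one for each Join fact and each register $q$.

The rules are as follows.

- **(R0)** Start implies each Pair fact of level 0 whose values are all zero.
- **(R1)** Let $S=S_\lambda(p,p')$, let $a$ assign values to $S$, and let $a^+$ extend $a$ to $S\cup\{q\}$. The facts $\mathrm{Pair}(\lambda,q,x,a^+|_{K_\lambda\cup\{q,x\}})$, for $x\in S$, together imply $\mathrm{Pivot}(\lambda,p,p',a,q)$.
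- **(R2)** The facts $\mathrm{Pivot}(\lambda,p,p',a,q)$, for all $M$ registers $q$, together imply $\mathrm{Join}(\lambda,p,p',a)$.
- **(R3)** $\mathrm{Join}(\lambda,p,p',a)$ implies $\mathrm{Pair}(\lambda+1,p,p',a')$, where $a'$ results from applying the next step to $a$. For a move step there are two such rules, one for each bit.
- **(R4)** Each Pair fact of level $\Lambda$ that gives the output gate the value 1 implies goal.

Only the rules (R3) at hash steps depend on the tables. The explorer has no other access to the tables.

There are at most $2+3(\Lambda+1)M^3B^{r+6}\le N$ facts, and we add unused facts to make the number exactly $N$. Each fact is a premise of at most $B^7$ rules. For (R1), this holds because a premise fixes the level and the core values, so it remains to choose $p,p',q$ and at most six values. For the other rules it is immediate.

**Lemma 3.4.** If $z\in\mathcal L$, some explorer always opens goal within $B$ openings. If $z\notin\mathcal L$, any explorer limited to $Q$ openings makes goal available with probability $o(1)$.

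*Proof.* Let $z\in\mathcal L$. The explorer runs the program and makes the moves of the honest prover. At each level it opens the Pair, Pivot and Join facts that agree with the current registers, in this order. There are at most $3M^3$ of them. The rules (R3) then show it the registers of the next level. By perfect completeness it reaches goal, within $3(\Lambda+1)M^3+2\le B$ openings.

Now let $z\notin\mathcal L$. We may assume that the explorer is deterministic. For the analysis we keep a list of nodes, which initially holds only the empty sequence. A listed node $\nu$ *explains* a Pair or Join fact of level $\lambda$ if it has the depth of that level and $X_\lambda(\nu)$ agrees with the assignment in the fact.

Whenever the explorer opens a Join fact whose next step is a move step, we take the first listed node that explains it and list both its children, unless they are already listed. For each new node we *expose* the $m$ table entries used to compute its tag. The list never has more than $2Q+1$ nodes.

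For $0\le h\le r$, the *$h$-core* of a node of depth $i\ge1$ is
$$(b_i;\ u_{i,1},\dots,u_{i,h};\ u_{i-1,h+1},\dots,u_{i-1,r}).$$
At each level of positive depth, the core holds the $h$-core for some $h$ that depends only on the level. Call the list *good* if the following hold at every positive depth.

- **(a)** Any two listed nodes have tags that agree in fewer than $2r$ positions.
- **(b)** For each $h$, at most $r$ listed nodes have the same $h$-core.

We stop the experiment as soon as the list is not good. Since $\binom{2r}{2}(2r-1)<m$, a good list has the following property.

> $(*)$ For any set of at most $2r$ listed nodes of equal depth, there is a position in which their tags are pairwise different.

*Step 1: every available Pair or Join fact is explained.* We use induction on time. This also shows that the listing procedure is well defined. The conclusions of (R0) are explained by the empty sequence. A conclusion of (R3) is explained by a node that explains the premise or, in a move step, by one of the two listed children.

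Suppose that $\mathrm{Join}(\lambda,p,p',a)$ becomes available. Consider the listed nodes of the relevant depth whose core values agree with $a$. At depth 0 there is at most one. At depth $i\ge1$ there are at most $r$, by (b). They have the same last bit, so their parents are distinct. Apply $(*)$ to the parents. In either case we get a register $q$ whose values at these nodes are pairwise different.

The Pivot fact for this $q$ has been opened. So all premises of a rule (R1) for it, with some extension $a^+$, have been opened. Each premise is explained by a listed node that has the given core values and has the value $a^+(q)$ in register $q$. There is only one such node. It therefore agrees with $a$ on all of $S_\lambda(p,p')$, as required.

*Step 2: new nodes are uniformly random.* By Step 1, a Join fact opened before a hash step addresses an exposed entry. So the whole experiment depends only on exposed entries, and the other entries remain independent and uniform.

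Suppose that we are about to list the children of a node $\nu$ of depth $i-1$. At most $2r$ listed nodes of this depth share the first $r$ tag positions with $\nu$. This is trivial for $i=1$, and otherwise follows from (b) with $h=r$. By $(*)$, some position $j$ distinguishes $\nu$ from the others. Thus the entry that a child of $\nu$ uses in hash step $j$ has not been exposed.

The two children use disjoint sets of entries, because their last bits differ. Their vectors $(u_i,y_i)$ are therefore independent and uniform, conditional on the past.

*Step 3: the list stays good with probability $1-o(1)$.* By Step 2, condition (a) fails with probability at most
$$(2Q+1)^2\,2^mB^{-2r}=O(B^{-2}).$$

A failure of (b) involves a bit $b$, an index $h$, and $r+1$ distinct parents of equal depth, together with their children that end in $b$. Fix $b$, $h$ and the positions of the parents in the list. Each of these $2r+2$ distinct nodes is identified before its tag is drawn. Every parent after the first must match the first in $r-h$ given positions. Every child after the first must match the first child in $h$ given positions.

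Multiplying the conditional probabilities in the order of drawing gives at most $B^{-r(r-h)}B^{-rh}=B^{-r^2}$. So (b) fails with probability at most
$$2(r+1)(2Q+1)^{r+1}B^{-r^2}=O(B^{-1}).$$

*Step 4: goal stays unavailable.* By Step 2 and Lemma 3.2, all listed nodes have doomed transcripts, except with probability $2Q\cdot2^{-n}=o(1)$. If goal becomes available while the list is good, then by Step 1 some listed node has an accepted transcript. Such a transcript is not doomed. ∎

### Storing the system in cells

Let $\sigma$ be uniform in $[Q]$. We hide $\sigma$ in $r$ arrays, each consisting of $N$ *cells* of $B^9$ bits. To *share* a string among several holders means to give them uniformly random strings whose XOR is that string. Any proper subset of the shares is uniform and independent of the string.

Choose independent bijections $\alpha_1,\dots,\alpha_r$ from the facts to $[N]$, uniformly subject to $\alpha_j(\text{start})=1$. The *name* of a fact $f$ is $(\alpha_1(f),\dots,\alpha_r(f))$. For every rule, share the name of its conclusion among its premises.

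The *record* of $f$ lists the rules that have $f$ as a premise, each with the share held by $f$. The record of goal is $\sigma$. A record has $O(B^7M\log B)$ bits, and we pad it to $B^9$ bits. Finally, share the record of each fact $f$ among $r$ cells, namely cell $\alpha_j(f)$ of array $j$ for $j=1,\dots,r$. All sharings use independent randomness.

**Lemma 3.5.** If $z\in\mathcal L$, then $\sigma$ can always be found by reading at most $rB$ cells. If $z\notin\mathcal L$, and an algorithm reads at most $Q$ cells and outputs at most $Q/4$ values, then $\sigma$ is among these values with probability at most $1/4+o(1)$.

*Proof.* For the first claim, follow the explorer of Lemma 3.4 and open a fact by reading its $r$ cells. The name of start is known. The name of any other available fact is the XOR of shares that have already been read.

For the second claim, we build an explorer that simulates the algorithm without knowing $\sigma$. We may assume that the algorithm is deterministic and reads no cell twice. The explorer draws the bijections itself.

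It answers each read with a fresh uniform string, unless the cell is the last unread cell of an available fact $f$. In that case it opens $f$ and creates its record. The shares in the record are uniform, except that the last share created for a rule is chosen to give the correct name. The explorer then answers so that the cells of $f$ have this record as their XOR. It halts, with empty output, if goal becomes available.

Call it an *accident* if the last unread cell of an unavailable fact is read. Until an accident or a halt, the simulation draws the real shares in the order in which they are needed. So it can be coupled with the real experiment to agree up to that time.

The simulated answers depend on the bijections only through the names of the available facts. There are at most $1+QB^7\le N/2$ such facts. Just before any given read, condition on the derivation system, the answers so far and these names. The remaining parts of the bijections are then independent and uniform. So a fixed unavailable fact has all its cells among those read so far, including the current one, with probability at most $(2Q/N)^r$. The probability of an accident is therefore at most
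$$QN(2Q/N)^r=2^rB^{6-6r}=o(1).$$

The explorer makes at most $Q$ openings, so by Lemma 3.4 it halts with probability $o(1)$. The simulated output is independent of $\sigma$, and so contains $\sigma$ with probability at most $1/4$. ∎

### The graph

Put $D=2rB^{10}$ and $\theta=2D+1$. All edges have weight 1. There are three kinds of paths.

- For each bit of each cell there is a *sensor path* with three edges. The first is always open, the second is open exactly when the bit is 1, and the third is always blocked.
- For each $j\in[Q]$ there is an *exit path*. It has $D$ edges that are always open, followed by one edge that is open exactly when $\sigma=j$.
- There is one *storage path*, whose first edge is always blocked.

The cells and $\sigma$ are computed by a polynomial-size circuit of fan-in two from independent coins with rational biases. In particular, a uniform bijection is generated by a sequence of uniform choices, and a uniform element of $[d]$ is the position of the first success among coins of biases $1/d,1/(d-1),\dots,1$.

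Each coin and each gate of this circuit becomes an edge of the storage path, where the agent cannot see it. The random edges of the other paths copy the outputs of the circuit. This defines the Bayesian network in polynomial time. The number of paths is
$$k=rNB^9+Q+1\le B^{r+17}.$$
By the choice of $r$, for large $n$,
$$k^{1-\varepsilon}\theta\le B^{r-12}\cdot5rB^{10}\le Q/10. \tag{1}$$

If $z\in\mathcal L$, the agent reads at most $rB$ cells at a cost of 2 per bit and then takes exit path $\sigma$. Hence $C^*\le D+(D+1)=\theta$.

If $z\notin\mathcal L$, simulate any policy for $Q$ moves. Read a whole cell whenever the policy observes one of its bits, and answer "blocked" whenever it observes the last edge of an exit path. Stop if the history becomes impossible. Output the indices of the exit paths tested in this way. There are at most $Q/D\le Q/4$ of them.

The simulation agrees with the real walk until exit path $\sigma$ is tested. By Lemma 3.5, the policy therefore reaches $t$ within $Q$ moves with probability at most $1/2$. Hence $C^*\ge Q/2>k^{1-\varepsilon}\theta$.

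Finally, suppose that an efficient policy has ratio $k^{1-\varepsilon}$. Sample the statuses and run the policy for $Q$ moves. If $z\in\mathcal L$, it reaches $t$ with probability at least $9/10$, by (1) and Markov's inequality. Otherwise it does so with probability at most $1/2$. So $\mathcal L\in\mathrm{BPP}$. This proves Theorem 3.1. ∎

## 3.2 CTP-PAIR-DEP

**Theorem 3.6.** CTP-PAIR-DEP is PSPACE-complete, even if every path has at most eight edges.

**Proof outline.** Each variable of a game against nature gets two paths that end in copies of the same edge. Rapidly growing weights force the agent to treat the variables in order. Rarely blocked edges shared between two stages make the first-order term of the expected cost equal to the value of the game, up to a known constant.

**Proof.** Membership follows from Lemma 2.1. The notation below is independent of Section 3.1.

In a *constraint game*, bits $x_1,\dots,x_n$ are set in order. Each is either *chosen* by the player, who sees the earlier bits, or is *random* and uniform. A *constraint* forbids one assignment to one or two variables, and its last variable must be a chosen one. Each variable occurs in at most five constraints. Let $\mathrm{val}$ be the minimum expected number of violated constraints.

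**Lemma 3.7.** Given a constraint game and an integer $v_0$, it is PSPACE-hard to distinguish $\mathrm{val}=v_0$ from $\mathrm{val}\ge v_0+2^{-n}$.

*Proof.* Take a quantified 3CNF formula. Replace the occurrences of each variable by new innermost existential variables, tied to it by a chain of equalities. Each equality is two clauses, so every variable now occurs in at most five clauses. Make the universal variables random and the existential variables chosen.

For each clause with $d\le3$ literals, append chosen variables $s_1,\dots,s_d$. Forbid $s_a=0$ for each $a$. Forbid $s_a=s_{a'}=1$ for each $a<a'$. For each $a$, also forbid that $s_a=1$ while literal $a$ is false.

If $j$ of the new variables equal 1, the number of violations is $d-j+\binom j2$, plus the number of selected false literals. Its minimum is $d-1$ if the clause is true, and $d$ otherwise. Let $v_0$ be the sum of $d-1$ over the clauses. A true formula gives $\mathrm{val}=v_0$. For a false formula, every strategy leaves some clause false with probability at least $2^{-n}$. ∎

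### The construction

*Stage* $i$ consists of two paths, $P_i^0$ and $P_i^1$. On each of them the first edge is always open and carries the whole weight of the path. The weight is $4\cdot64^i$, except that $P_i^1$ has weight $64^i$ when $x_i$ is random. The first edge is followed by these edges of weight zero, in order.

1. On $P_i^1$ with $x_i$ random, a *coin* edge, blocked with probability $1/2$.
2. The *rare* edges, defined below.
3. A *gate* edge. The two gates of a stage have the same status and are blocked with probability $1/2$.

Stage $n+1$ is a single edge $(s,t)$ of weight $64^{n+1}$ that is always open.

Each rare edge has the status of a *rare variable*. A constraint $c$ creates rare variables as follows.

- If $c$ forbids $x_j=b$, it creates one variable, with one edge on $P_j^b$.
- If $c$ forbids $(x_i,x_j)=(a,b)$, where $i<j$, it creates two variables. The first has an edge on $P_i^{1-a}$ and an edge on $P_j^b$. The second has one edge, on $P_i^a$.

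In both cases each variable is blocked with probability $\delta\omega_c$, where $\omega_c=2^{j-1}/(8\cdot64^j)\le1$ and $\delta$ is fixed below. The coins, the gate pairs and the rare variables are mutually independent. This is an instance of CTP-PAIR-DEP with at most eight edges per path.

Once the first edge of a path has been crossed, going further is free. So it suffices to consider deterministic policies that make a sequence of trials and try no path twice. Their cost never exceeds $U$, defined as twice the total weight.

For a set $Z$ of rare variables, let $F_Z(\pi)$ be the expected cost of policy $\pi$ when the blocked rare variables are exactly those in $Z$.

**Lemma 3.8.** Suppose that $Z$ is fixed and known. Call a path *live* if it is open with positive probability given the history. An optimal continuation always tries a live path of the lowest stage that has one.

*Proof.* A trial of a path that is not live has positive cost and fails. It reveals at most the coin of that path, which affects no other path. So it is not optimal.

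Let $P$ be a live path of the lowest possible stage $i$. It is open with conditional probability at least $1/4$. Suppose that a continuation starts in a higher stage. It then costs at least $64^{i+1}$ in every outcome. Try $P$ first instead, and on failure run the same continuation. This adds at most $8\cdot64^i$ and saves at least $64^{i+1}/4=16\cdot64^i$ in expectation. ∎

### Policies when no rare edge is blocked

Let $Z=\emptyset$, and let $V_i$ be the optimal remaining cost at the start of stage $i$. In a chosen stage, either trial reveals the gate at expected cost $6\cdot64^i$.

In a random stage, starting with $P_i^0$ also costs $6\cdot64^i$. Starting with $P_i^1$, and trying $P_i^0$ if the coin is blocked, costs
$$\big(\tfrac12\cdot\tfrac32+\tfrac12(2+6)\big)64^i=\tfrac{19}4\,64^i,$$
which is strictly less. Thus $V_{n+1}=64^{n+1}$ and
$$V_i=\tfrac12V_{i+1}+\begin{cases}6\cdot64^i&\text{if $x_i$ is chosen,}\\ \frac{19}4\cdot64^i&\text{if $x_i$ is random.}\end{cases}$$

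Call $\pi$ *regular* if $F_\emptyset(\pi)=V_1$. When $Z=\emptyset$, a regular policy treats the stages in order. In each stage it reaches, it sees the gate on exactly one path. We call this path *selected* and write it as $P_i^{x_i}$.

In a random stage, $x_i$ is determined by the coin. In a chosen stage, it is a function of the earlier coins. So every regular policy induces a strategy in the game, and every strategy arises in this way. Stage $i$ is reached with probability $2^{1-i}$, independently of the coins.

### The effect of one rare blockage

For a rare variable $e$, let $\omega_e$ be the coefficient $\omega_c$ of its constraint. Define
$$\Gamma(\pi)=\sum_e\omega_e\big(F_{\{e\}}(\pi)-F_\emptyset(\pi)\big).$$

**Lemma 3.9.** The minimum of $\Gamma$ over regular policies is $\kappa+\mathrm{val}$, where $\kappa$ is computable in polynomial time.

*Proof.* Compare the runs of a regular policy under $Z=\{e\}$ and $Z=\emptyset$. A coin precedes the rare edges of its path. So the runs agree until the trial of the first selected path $P$ that carries $e$. Let $P$ have stage $i$ and weight $w$.

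Measured from the start of this trial, the expected cost under $Z=\emptyset$ is $\frac32w+\frac12V_{i+1}$. Under $Z=\{e\}$ the trial costs $2w$, and Lemma 3.8 gives the best continuation.

The value $V_{i+1}$ is unchanged. Indeed, a later edge of $e$ lies in a chosen stage, where the other path has the same weight and does not carry $e$. So the best continuation costs $V_{i+1}$ if $x_i$ is random and $P=P_i^0$, and it costs $6\cdot64^i+\frac12V_{i+1}$ otherwise. The least possible loss, multiplied by the probability of reaching stage $i$, is therefore
$$\mu(P)=2^{1-i}\cdot\begin{cases}8\cdot64^i&\text{if $x_i$ is chosen,}\\ \frac{13}2\cdot64^i&\text{if $x_i$ is random and }P=P_i^1,\\ 2\cdot64^i+\frac12V_{i+1}&\text{if $x_i$ is random and }P=P_i^0.\end{cases}$$
For any strategy, one regular policy attains these losses for all $e$ at once, because the agent sees which edge is blocked.

Fix a strategy, and take probabilities in the game. If $x_j$ is the last variable of $c$, then $\omega_c\,\mu(P_j^b)=1$. So a constraint on one variable contributes its violation probability to $\Gamma$. A constraint that forbids $(x_i,x_j)=(a,b)$ contributes
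$$\omega_c\Big(\mu(P_i^{1-a})\Pr[x_i=1-a]+\mu(P_i^a)\Pr[x_i=a]\Big)+\Pr[x_i=a,\ x_j=b].$$
If $x_i$ is chosen, the two values of $\mu$ are equal. If it is random, the two probabilities are $1/2$. In both cases the first term is $\omega_c(\mu(P_i^0)+\mu(P_i^1))/2$, whatever the strategy. Let $\kappa$ be the sum of these terms. What remains is the expected number of violated constraints. ∎

### The threshold

Let $m\ge1$ be the number of rare variables, and put $\delta=4^{-n}/(16Um^2)$. Two or more rare variables are blocked with probability at most $(m\delta)^2/2$. The probability that only $e$ is blocked differs from $\delta\omega_e$ by at most $m\delta^2$. So the expected cost $C(\pi)$ of every policy satisfies
$$|C(\pi)-F_\emptyset(\pi)-\delta\Gamma(\pi)|\le2Um^2\delta^2=\delta4^{-n}/8. \tag{2}$$
Since $|\Gamma(\pi)|\le mU$, it follows that $|C(\pi)-F_\emptyset(\pi)|<4^{-n}/4$.

The weights are integers and there are at most $2n$ fair bits, so $F_\emptyset(\pi)$ is a multiple of $4^{-n}$. A policy that is not regular thus has $F_\emptyset(\pi)\ge V_1+4^{-n}$ and cannot be optimal. By (2) and Lemma 3.9,
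$$|C^*-V_1-\delta(\kappa+\mathrm{val})|\le\delta4^{-n}/8.$$
The threshold $\theta=V_1+\delta(\kappa+v_0+2^{-n-1})$ separates the two cases of Lemma 3.7. All numbers have polynomial length. This proves Theorem 3.6. ∎

## 3.3 CTP-PATH-DEP

**Theorem 3.10.** CTP-PATH-DEP is PP-complete, and it is PP-hard already with two paths. Moreover, for $0<\varepsilon\le1$, a randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ computes the following:

- an estimate that lies within a factor $1\pm\varepsilon$ of $C^*$ with probability at least $3/4$;
- a policy whose expected cost, averaged also over the coins of the algorithm, is at most $(1+\varepsilon)C^*$.

**Proof outline.** The index rule of [3] remains optimal. Comparing indices exactly is a counting problem, and the indices that matter can be estimated by sampling.

**Proof.** Let path $i$ have weight $W_i$, probability $q_i$ of being open, and expected trial cost $A_i$. The number $q_i$ is a product of table entries, one for each edge of the path, so it is easy to compute. Since the paths are independent, some path has $q_i=1$. For $q_i>0$, put $D_i=A_i/q_i$.

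**Lemma 3.11.** We have $C^*=\mathbb E[\min\{D_i:\text{path $i$ is open}\}]$. This cost is attained by trying the paths with $q_i>0$ in order of increasing $D_i$.

*Proof.* Trying such paths in a fixed order $\prec$ costs
$$\sum_iA_i\prod_{j\prec i}(1-q_j), \tag{3}$$
which is the expected index of the first open path. This gives the upper bound.

For the lower bound, fix a deterministic policy, a path $i$ with $q_i>0$, and the statuses of all other paths. Suppose that the policy reaches $t$ through path $i$ when that path is open. Under any other statuses of path $i$, it acts in the same way until it sees the first blocked edge of that path, and it must then walk back. Its expected cost on path $i$ is thus at least $A_i=D_iq_i$.

If the supposition fails, the policy never finishes through path $i$. In both cases its expected cost on path $i$ is at least $D_i$ times the probability of finishing through that path. Average over the other paths and sum over $i$. The total cost is at least the expected index of the final path, and that path is open. ∎

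*Membership in PP.* For given rationals $c_i$ and $\theta$, the inequality $\sum_ic_iA_i\le\theta$ can be decided in PP. To see this, write the left side as a sum over status vectors, clear denominators, and apply Fact 2.3. One round of such queries sorts the indices. One more query compares (3) with the threshold. By Fact 2.3 the problem is in PP.

*Hardness.* Take a circuit of fan-in two that accepts a fraction $p$ of its inputs. Path 2 is a single open edge of weight 3. Path 1 starts with an edge of weight 1. It continues with edges of weight zero: a *switch*, and one edge for each input and each gate of the circuit.

The switch is open with probability $1/2$, and in that case all of path 1 is open. Otherwise the input edges are independent fair bits, the gate edges evaluate the circuit, and the first edge is open exactly when the circuit accepts.

Thus $q_1=1/2$, $A_1=1/2+p$ and $D_1=1+2p\le3=D_2$. Lemma 3.11 gives $C^*=2+p$. So $C^*\le5/2$ exactly when $p\le1/2$.

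*Approximation.* Put $\gamma=\varepsilon/10$ and $\eta=\gamma/k$. Keep only the paths with $q_i\ge\eta$, and let $C'$ be their optimal cost. With probability at least $1-\gamma$, independently of the kept paths, no discarded path is open. Lemma 3.11 therefore gives
$$(1-\gamma)C'\le C^*\le C'.$$

The trial cost of a kept path lies in $[0,2W_i]$ and has mean at least $\eta W_i$. By Hoeffding's inequality, polynomially many samples give estimates $\hat D_i$ that are all within a factor $1\pm\gamma$ of $D_i$, except with probability $\gamma\eta^2/4$. Truncate each estimate to the interval $[W_i,2W_i/\eta]$, which contains $D_i$.

The estimate of $C^*$ is the expected minimum of $\hat D_i$ over the open kept paths. It is computed from the $q_i$ by sorting. When the sampling succeeds, it is within a factor $1\pm\gamma$ of $C'$, and hence within a factor $1\pm\varepsilon$ of $C^*$.

The policy tries the kept paths in order of increasing $\hat D_i$. By (3), it costs at most $\frac{1+\gamma}{1-\gamma}C'$ when the sampling succeeds. By the truncation, it always costs at most $4C'/\eta^2$. Its overall expected cost is at most
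$$\Big(\frac{1+\gamma}{1-\gamma}+\gamma\Big)\frac{C^*}{1-\gamma}\le(1+\varepsilon)C^*.$$
This proves Theorem 3.10. ∎

# 4 Summary

## 4.1 Contributions

For graphs made of $k$ disjoint paths, the NP-hardness theorem of [18] has been strengthened as follows.

- CTP-DEP is PSPACE-hard to approximate within $k^{1-\varepsilon}$, even with unit weights, and this exponent is optimal.
- CTP-PAIR-DEP is PSPACE-complete. A network without arcs gives a polynomial problem, while a matching already gives the full complexity.
- CTP-PATH-DEP is PP-complete, and both its value and its policy have a fully polynomial randomized approximation scheme.

## 4.2 Future Work

The gap in Theorem 3.6 is exponentially small, and the network in Theorem 3.1 is a general circuit. The approximability of CTP-PAIR-DEP, and of networks of bounded treewidth, remains open. Theorem 3.6 also uses exponentially large weights, and we do not know whether polynomially bounded weights suffice. Finally, Theorem 3.1 is tight in the number of paths, but we have not determined the best exponent in the number of edges.
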